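# Warm-Up or Decay: The Limits of Automatic Learning Rate Selection for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning rate rules for stochastic gradient descent (SGD) run a short episode, inspect the result, and multiply the rate by a constant. Such a rule is meant to raise a rate that is too small and later to decay it. We prove that these goals are incompatible when episodes have fixed length. On every $d$-dimensional positive definite quadratic with Gaussian noise, a rule that warms up small rates needs $\varepsilon^{-d/2+o(1)}$ episodes before any of them ends with loss at most $\varepsilon$. This is the cost of random search, and it holds even if the rule knows the Hessian and the noise covariance. Under a uniform warm-up condition and for $d\ge3$, the optimal $O(1/\varepsilon)$ sample complexity requires episodes of length $\Omega(1/\varepsilon)$. The lower bound extends to general objectives and noise. For AutoSGD with its recommended decision process, in exact arithmetic, we find a sharp transition: on the isotropic quadratic it converges in time average when $d\le2$ and has a noise floor when $d\ge3$.

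## 1 Introduction

Stochastic gradient descent [RM51] makes two demands on its learning rate. Far from the optimum the rate must be large enough to make progress. Near the optimum it must decay, slowly enough for the iterates to average out the noise.

An old idea is to meet both demands by feedback: multiply the rate by a constant when recent steps went well, and divide it when they did not. Examples include the bold driver [Bat89], Rprop [RB93], and the perturbation step of population based training [JDO+17]. AutoSGD [SBC25a] develops the idea by comparing three neighbouring rates over an *episode*. Its authors observe an automatic warm-up followed by a decay of about $1/t$. They prove convergence under assumptions on the decision process, but do not verify these for the process they recommend, whose episodes have 30 steps. They leave the study of other decision processes open.

In this work we show that no decision process with episodes of fixed length delivers both behaviours. If a rule warms up small rates, its best iterate approaches the optimum essentially no faster than that of SGD with a constant learning rate. The exponent in our bound is sharp. We also determine when AutoSGD has a noise floor. For its default multipliers the answer depends on the dimension.

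The obstruction is that one episode cannot distinguish the optimum from a nearby point. A rule that pushes small rates up near the optimum therefore cannot hold them down at the optimum. The rate keeps returning to large values, and each return erases the accuracy gained so far.

**Related work.** The closest result is due to Plakhov and Cruz [PC09], who study a one-dimensional multiplicative sign rule. For symmetric noise it converges, though not necessarily to the root, if the product of its two multipliers is below one, and it diverges if the product is above one. We treat general decision processes in every dimension, obtain rates, and include the critical case, where the defaults of AutoSGD lie. Kesten's rule [Kes58] converges, but it only moves down a prescribed sequence. The deterministic counterpart of AutoSGD also converges [SBC25b].

Other limits of short comparisons are known. Greedy schedules decay too early on ill-conditioned noisy quadratics [WRLG18], Pflug's stationarity diagnostic is overwhelmed by noise [PDF20], and evolution strategies retain a residual error under noise [Bey00]. Limits on testing with finite memory go back to [HC70].

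Work on parameter-free optimization studies the cost of not knowing the problem constants [CH24, KJ24, ZYA+26]. Our bound applies even when the constants are known. It does not apply to methods such as DoG [IHC23], which accumulate real-valued statistics over the whole run.

Our proofs use drift functions [DMPS18], as do those of [SBC25a]. The competition between dimension and trapping time behind our last theorem is familiar from subrecoil laser cooling [BBAC02].

## 2 Setup

We minimize $f:\mathbb R^d\to\mathbb R$. Its minimizer is placed at the origin, with $f(0)=0$, and the initial point is $x_0\ne0$. For a noise variable $u$ we can evaluate stochastic gradients $g(x,u)$ and differences of stochastic losses $f(x,u)$. The noise is *additive Gaussian* if
$$f(x,u)=f(x)+\langle u,x\rangle,\qquad g(x,u)=\nabla f(x)+u,\qquad u\sim\mathcal N(0,\Sigma),\quad\Sigma\succ0 .$$
If also $f(x)=\frac12x^THx$ with $H\succ0$, the problem is a *noisy quadratic*. There, SGD with a tuned $1/t$ schedule reaches expected loss $\varepsilon$ in $O(1/\varepsilon)$ steps [RSS12].

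For random iterates $(x_t)$, let
$$F_n(r)=\frac1n\sum_{t<n}\mathbb P(\|x_t\|\le r).$$
The iterates *converge in time average* if $F_n(r)\to1$ for every $r>0$. They have a *noise floor* if $\sup_nF_n(r)\to0$ as $r\to0$. A noise floor excludes convergence in probability.

Throughout, $K$ and $\kappa$ are positive constants, large and small respectively, that may change from line to line.

## 3 Episodic learning rate selection

### 3.1 General rules

An *episodic rule* has a finite set of decisions. Its state is $z=(x,\gamma,s)$, where $x$ is the iterate, $\gamma$ is the learning rate, and $s$ is the list of earlier decisions. Episode $t$ draws a step $V_t$ and a decision $D_t$ from a law depending on $z_t$, and sets
$$x_{t+1}=x_t+\gamma_tV_t,\qquad\gamma_{t+1}=\gamma_te^{J_t},\qquad s_{t+1}=(s_t,D_t).$$
The log-multiplier $J_t$ is a fixed function of $D_t$. Some decisions may be *restarts*, which have $V_t=0$ and $J_t<0$. The others are *moves*.

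We write $\mathbb P_z,\mathbb E_z$ for the chain started at $z$, and $V,D,J$ for the outcome of its first episode. The *drift* is $b(z)=\mathbb E_zJ$. The rule *warms up at $x$* if
$$\liminf_{\gamma\to0}\ \inf_s\ b(x,\gamma,s)>0 .$$

An *SGD rule of length $m$* is the following special case. It runs finitely many SGD streams for $m$ steps from $x_t$, with rates that are fixed multiples of $\gamma_t$. A move takes the endpoint of one stream. The number of noise variables drawn in an episode is at most a fixed multiple of $m$.

The decision process of an SGD rule is arbitrary. Using these noise variables, it may query gradients and loss differences at any displacements from $x_t$. It may also use $\gamma_t$, $s_t$, internal randomness, and constants such as $H$ and $\Sigma$. It may not use the absolute position $x_t$, which would reveal the minimizer.

### 3.2 AutoSGD

AutoSGD [SBC25a, Algorithms 1 and 2] runs three streams with shared noise and rates $c\gamma,\gamma,C\gamma$, where $0<c<1<C$. For a stream with inner iterates $x^j$ started at $x$, and for fresh noise $u_j^{(1)},u_j^{(2)}$ common to the streams, it computes
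$$\Delta_j^{(i)}=f(x,u_j^{(i)})-f(x^j,u_j^{(i)}),\qquad Z=\frac{\sum_{j<m}\frac12(\Delta_j^{(1)}+\Delta_j^{(2)})}{\sqrt{\sum_{j<m}\frac12(\Delta_j^{(1)}-\Delta_j^{(2)})^2}} .$$
If the smallest rate has $Z<-z^\star$, it restarts with rate $c_R\gamma$. Otherwise it selects the largest rate with $Z>z^\star$ below which no rate has $Z<-z^\star$. If there is none, it selects $\gamma$ when that stream has $Z\ge-z^\star$, and $c\gamma$ when it does not. It then adopts the selected rate and that stream's iterate $x^m$.

The defaults are $m=30$, $z^\star=1.96$ and $c=c_R=1/C=1/2$. Some experiments in [SBC25a] use $c_R=c^2$.

The published statistic bounds each term in the denominator below by $10^{-12}$ to prevent division by zero. We work in exact arithmetic and omit this guard. With the guard, the rule becomes inactive as $\gamma\to0$ and does not warm up in our sense.

## 4 Theory

We state the results here and defer all proofs to the appendices.

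### 4.1 Noisy quadratics

**Theorem 1.** *Run an SGD rule of length $m$ on a noisy quadratic, and fix $0<a<d$.*

*(i) Suppose the rule warms up at points arbitrarily close to the minimizer. Then for all $n\ge1$ and $\varepsilon>0$,*
$$\mathbb P\Big(\min_{t\le n}f(x_t)\le\varepsilon\Big)\le Kn\,\varepsilon^{a/2}.\tag{1}$$
*The same holds if the rule warms up at just one point and $b(0,\gamma,s)$ tends to a constant as $\gamma\to0$, uniformly in $s$.*

*(ii) Suppose that for some $c_0,\delta>0$,*
$$\gamma\le c_0\min\{f(x),1/m\}\quad\Longrightarrow\quad b(z)\ge0\ \text{ and }\ \mathbb P_z(J>0)\ge\delta.\tag{2}$$
*Then*
$$\mathbb P\Big(\min_{t\le n}f(x_t)\le\varepsilon\Big)\le Kn\,(m\varepsilon)^{a/2}.\tag{3}$$
*For a fixed problem, initial state, decision set, grid, noise budget per step, and $a,c_0,\delta$, this $K$ depends neither on $m$ nor on the decision process.*

Condition (2) is a weak form of a requirement in [SBC25a], namely that a rate much smaller than $f(x)$ is increased with high probability. By (3), reaching loss $\varepsilon$ with probability $1/2$ takes
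$$nm\ge\kappa\,\varepsilon^{-1}(m\varepsilon)^{1-a/2}$$
steps. When $d\ge3$ we may take $a>2$, so $nm=O(1/\varepsilon)$ forces $m=\Omega(1/\varepsilon)$. One episode must then occupy a constant fraction of the run.

The exponent cannot be improved. Consider the rule that steers $\gamma$ to order $1/(m\|H\|)$ and holds it there. It satisfies (2). After $O(1+\log m)$ episodes its endpoints form a Gaussian autoregression at scale $m^{-1/2}$, with a contraction factor bounded away from one. For $\varepsilon\le1/m$ it reaches loss $\varepsilon$ by chance in $O((m\varepsilon)^{-d/2})$ further episodes on average.

### 4.2 General objectives

Theorem 1 follows from a result that needs neither convexity nor Gaussian noise. Put $\rho=\max\{\|x\|,\gamma\}$, and let $\omega$ be a nondecreasing function with $\omega(0+)=0$.

**Assumption 1.** For every $p\ge1$ there is $K_p$ such that $\mathbb E_z\|V\|^p\le K_p(1+\|x\|)^p$ whenever $\gamma\le1$.

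**Assumption 2.** For all states and Borel sets $A$,
$$\mathbb P_z(\text{move},\ x_1\in A)\le K\operatorname{vol}(A)\min\{\gamma,\sqrt\gamma\}^{-d}.$$

**Assumption 3.** If $h(V,D)$ is bounded by 1 in absolute value and is 1-Lipschitz in $V$, then
$$|\mathbb E_{(x,\gamma,s)}h-\mathbb E_{(0,\gamma,s)}h|\le\omega(\rho).$$

The first two hold for SGD episodes of bounded length if $f$ is smooth and the gradient noise has bounded moments and a bounded density. The third says that one episode cannot locate the optimum. We distinguish two regimes. For some $\delta>0$ and all $\gamma,s$:
$$b(0,\gamma,s)\ge-\omega(\gamma)\quad\text{and}\quad\mathbb P_{(0,\gamma,s)}(J>0)\ge\delta-\omega(\gamma);\tag{+}$$
$$b(0,\gamma,s)\le-\delta+\omega(\gamma).\tag{$-$}$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, together with $(+)$ or $(-)$. For every $0<a<d$ and $n\ge1$,*
$$\mathbb E\max_{t\le n}\|x_t\|^{-a}\le K(n+\Psi_0),\qquad\Psi_0=\Big(\frac1{\|x_0\|}+\frac{\gamma_0}{\|x_0\|^2}\Big)^a .$$
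*Here $K$ depends only on $a,d,\delta,\omega$, the decision set, and the constants in the assumptions. Almost surely, $\min_{t\le n}\|x_t\|\ge n^{-1/d-o(1)}$, and $(x_t,\gamma_t)$ does not converge to $(0,0)$.*

For example, suppose the law of $(V,D)$ ignores $s$ and has a weak limit as $(x,\gamma)\to(0,0)$. Then Assumption 3 holds, and one of the two regimes applies unless the limiting rule never changes the rate.

The next result concerns typical iterates.

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(i) Under $(-)$, the iterates have a noise floor.*

*(ii) Under $(+)$, suppose $b(z)\ge\kappa\|x\|^q-K\gamma^\alpha$ for all small $\rho$, where $0\le q<d$ and $\alpha>0$. Then for every $0<\nu<d-q$ we have $\sup_nF_n(r)\le Kr^\nu$.*

### 4.3 AutoSGD

**Theorem 4.** *Run AutoSGD with $m\ge2$ and $z^\star>0$ on a smooth, strongly convex objective with additive Gaussian noise.*

*(i) The bound (1) holds for every $0<a<d$.*

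*(ii) If $Cc_R\ne1$, there is a noise floor in every dimension.*

*(iii) If $Cc_R=1$ and $d\ge3$, there is a noise floor, with $\sup_nF_n(r)\le Kr^\nu$ for every $0<\nu<d-2$.*

*(iv) If $c=c_R=1/C$, $d\le2$, $f(x)=\frac12\|x\|^2$, and the grid $\gamma_0C^{\mathbb Z}$ does not contain $2$, then the iterates converge in time average.*

The convergence theorem of [SBC25a] gives geometric decay of the loss along a sequence of episodes with linearly growing expected indices. Part (i) shows that the decision process of Section 3.2 cannot satisfy the assumptions of that theorem on these problems.

The transition has a simple heuristic explanation. When $Cc_R=1$, the log learning rate is a random walk with upward drift of order $\|x\|^2$. While the rate is very small the iterate is effectively frozen, and the mean length of such a pause is of order $\|x\|^{-2}$. Pauses near the optimum dominate the run when $\int_{\|x\|\le1}\|x\|^{-2}dx$ diverges, that is, when $d\le2$.

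## 5 Discussion

We showed that a multiplicative rule with episodes of fixed length cannot combine automatic warm-up with useful decay. A better test statistic or a finer grid does not change the exponent. To escape the bound, a method must leave the class, for example by lengthening its episodes or by suppressing increases of the rate late in the run.

The results have limits. They concern the iterates at the ends of episodes, and say nothing about their averages. They need noise with a density at the optimum, which excludes interpolation problems and exact finite sums. Their constants depend on the dimension. Two natural questions remain: whether the bound survives momentum carried between episodes, and what happens for sequential tests whose stopping times have heavy tails.

## References

- [Bat89] R. Battiti. Accelerated backpropagation learning: two optimization methods. *Complex Systems*, 1989.
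- [BBAC02] F. Bardou, J.-P. Bouchaud, A. Aspect, C. Cohen-Tannoudji. *Lévy Statistics and Laser Cooling*. Cambridge University Press, 2002.
- [Bey00] H.-G. Beyer. Evolutionary algorithms in noisy environments: theoretical issues and guidelines for practice. *Comput. Methods Appl. Mech. Engrg.*, 2000.
- [CH24] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- [DMPS18] R. Douc, E. Moulines, P. Priouret, P. Soulier. *Markov Chains*. Springer, 2018.
- [HC70] M. Hellman, T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.
- [IHC23] M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend. *ICML*, 2023.
- [JDO+17] M. Jaderberg et al. Population based training of neural networks. arXiv:1711.09846, 2017.
- [Kes58] H. Kesten. Accelerated stochastic approximation. *Ann. Math. Statist.*, 1958.
- [KJ24] A. Khaled, C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.
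- [PC09] A. Plakhov, P. Cruz. A stochastic approximation algorithm with multiplicative step size modification. *Math. Methods Statist.*, 2009.
- [PDF20] S. Pesme, A. Dieuleveut, N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.
- [RB93] M. Riedmiller, H. Braun. A direct adaptive method for faster backpropagation learning: the RPROP algorithm. *ICNN*, 1993.
- [RM51] H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.
- [RSS12] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.
- [SBC25a] N. Surjanovic, A. Bouchard-Côté, T. Campbell. AutoSGD: automatic learning rate selection for stochastic gradient descent. arXiv:2505.21651, 2025.
- [SBC25b] N. Surjanovic, A. Bouchard-Côté, T. Campbell. AutoGD: automatic learning rate selection for gradient descent. arXiv:2510.09923, 2025.
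- [WRLG18] Y. Wu, M. Ren, R. Liao, R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. *ICLR*, 2018.
- [ZYA+26] Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.

## A General theory

### A.1 Strategy and lemmas

The proof of Theorem 2 has three steps.

1. Lemma 5 controls negative powers of $\|x\|$ over one episode.
2. Lemma 6 compares the rule with a *blind chain*, which draws its steps as if it stood at the optimum. This chain is translation invariant, so it cannot undo the noise of an earlier move. That is the source of the exponent $d$.
3. Lemma 7 combines these estimates into a drift inequality.

Let $B$ bound $|J|$, let $M_t$ be the event that episode $t$ is a move, and put
$$y=\gamma/\|x\|,\qquad\phi_\nu(x)=\max\{1,\|x\|^{-\nu}\}.$$
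By Assumption 2, $x_t\ne0$ almost surely, so we consider only states with $x\neq0$.

**Lemma 5.** *For $0<\nu<d$, every $\xi\in\mathbb R^d$ and every $t\ge1$,*
$$\mathbb E_z[\|x_1+\xi\|^{-\nu};M_0]\le K\min\{\gamma,\sqrt\gamma\}^{-\nu},\tag{4}$$
$$\mathbb E_z\big|(\|x\|/\|x_1\|)^\nu-1\big|\le Ky\qquad\text{if }\gamma\le\|x\|\le1,\tag{5}$$
$$\mathbb E_z(\phi_\nu(x_1)-\phi_\nu(x))_+\le K\min\{\gamma,1\}\min\{\rho,1\}^{-\nu-1},\tag{6}$$
$$\mathbb E_z[\phi_\nu(x_t);M_0]\le K^t\min\{\rho,1\}^{-\nu}.\tag{7}$$

Fix $0<a<d$ and any $\eta>0$ with $\eta\le\min\{a,\frac12,\frac1B,\frac{\delta}{4B^2}\}$ and $a+2\eta<d$. Define
$$w(z)=\|x\|^{-a}y^\eta=\gamma^\eta\|x\|^{-a-\eta}.$$
Recall that $e^t>1+t$ for $t\ne0$, and $e^t\le1+t+t^2$ for $|t|\le1$. With Assumption 3, these give, for all small $\rho$,
$$\begin{aligned}&\mathbb E_ze^{\eta J}\ge1+\kappa\ \text{ and }\ \mathbb P_z(M_0)\ge\delta/2&&\text{under }(+),\\&\mathbb E_ze^{\eta J}\le1-\kappa&&\text{under }(-).\end{aligned}\tag{8}$$
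These bounds also hold at $x=0$. Let $v(z)=\|x\|^{-a}$ under $(+)$, and $v=w$ under $(-)$.

**Lemma 6.** *For every $\epsilon>0$ there are $N$ and $r>0$ such that $\mathbb E_z[v(z_N);M_0]\le\epsilon\gamma^{-a}$ whenever $\rho\le r$.*

**Lemma 7.** *We have $\sum_{t<n}\mathbb Ew(z_t)\le K(n+\Psi_0)$ and $\mathbb P(\rho_t\to0)=0$.*

### A.2 Proofs

*Proof of Lemma 5.* Put $\ell=\min\{\gamma,\sqrt\gamma\}$. By Assumption 2, the left side of (4) is at most
$$\ell^{-\nu}+K\ell^{-d}\int_{\|u\|\le\ell}\|u\|^{-\nu}du\le K\ell^{-\nu}.$$

For (5), the integrand is at most $Ky\|V\|$ on $\{y\|V\|\le1/2\}$. The complementary event lies in $M_0$ and has probability $O(y^p)$ for every $p$. Choose $\nu<\nu'<d$. By Hölder's inequality and (4), its contribution is $O(y^p+y^{-\nu+p(1-\nu/\nu')})$, which is $O(y)$ for large $p$.

Inequality (6) follows from (4) if $\gamma\ge\min\{1,\|x\|\}$, and from (5) if $\gamma\le\|x\|\le1$. In the remaining case $\gamma\le1\le\|x\|$, the ratio $\|V\|/\|x\|$ has bounded moments. On $\{\gamma\|V\|\le\|x\|/2\}$ the increment is at most $K\gamma\|V\|/\|x\|$. The complement has probability $O(\gamma^p)$ and is handled by Hölder's inequality as before.

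Finally, (6) implies $\mathbb E_z\phi_\nu(x_1)\le K\phi_\nu(x)$ for every state. This proves (7) for $t=1$ when $\gamma\le\|x\|$, and (4) proves it when $\gamma>\|x\|$. Iterating gives all $t$. ∎

*Proof of Lemma 6.* Let $\bar{\mathbb P}$ be the law of the blind chain started at $z$, which draws $(V_k,D_k)$ from the law at $(0,\gamma_k,s_k)$. All rates up to time $N$ are at most $\gamma e^{NB}$. We choose $r$ after $N$, so these rates are as small as needed.

In the blind chain, given $z_k$ and $D_k$, the pair $(x_N-x_{k+1},\gamma_N)$ is independent of $V_k$. Condition on this pair, apply Assumption 2, and sum over the finitely many decisions. For $k<N$, $\nu<d$ and $R>0$, this gives
$$\bar{\mathbb E}[\|x_N\|^{-\nu};M_0]\le K\gamma^{-\nu},\qquad\bar{\mathbb P}(M_k,\ \|x_N\|\le R\gamma\mid z_k)\le K(R\gamma/\gamma_k)^d,\tag{9}$$
with $K$ independent of $N$.

**The blind chain under $(-)$.** The same conditioning and (8) give $\bar{\mathbb E}[w(z_N);M_0]\le K(1-\kappa)^{N-1}\gamma^{-a}$. For large $N$ this is at most $\epsilon\gamma^{-a}/2$.

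**The blind chain under $(+)$.** We first show that $X_k=\log(\gamma_k/\gamma)$ reaches any fixed height $h$ by time $N$ with probability close to one. Let $\tau$ be the exit time from $(-h',h)$, capped at $N$, and put $\omega'=\omega(\gamma e^{NB})$.

Before $\tau$, the drift of $(X_k+h')^2$ is at least $\kappa-2(h+h')\omega'$. Hence $\bar{\mathbb E}\tau\le K(h+h'+B)^2$ for small $\gamma$. Also $\bar{\mathbb E}X_\tau\ge-N\omega'$ and $X_\tau\le h+B$. Therefore
$$\bar{\mathbb P}\Big(\max_{k\le N}X_k<h\Big)\le\frac{h+B+N\omega'}{h'}+\frac{K(h+h'+B)^2}{N}.\tag{10}$$
This is small if we choose $h'$, then $N$, then $r$.

Let $\sigma$ be the index of the first move made with $X_k\ge h-B$. Only moves raise the rate, so $\sigma<N$ outside the event in (10). Each episode is a move with conditional probability at least $\delta/2$. Thus (9) yields
$$\bar{\mathbb P}(\sigma=k,\ \|x_N\|\le R\gamma)\le K(Re^{-h})^d\,\bar{\mathbb P}(\sigma=k),\qquad k<N.$$
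Summing over $k$ and taking $h$ large, we can make $\bar{\mathbb P}(\|x_N\|\le R\gamma)$ arbitrarily small for any fixed $R$. For $a<\nu<d$, Hölder's inequality and (9) give
$$\gamma^a\,\bar{\mathbb E}[\|x_N\|^{-a};M_0]\le R^{-a}+K\,\bar{\mathbb P}(\|x_N\|\le R\gamma)^{1-a/\nu}.$$
Choosing $R$ first, we make this at most $\epsilon/2$.

**Transfer to the true chain.** Fix $N$ and put $Y=\gamma^av(z_N)\mathbf 1_{M_0}$. By (7), $\mathbb E_zY^p$ is bounded for some $p>1$, uniformly over $\rho\le1$. We can therefore fix $A$ with $\mathbb E_z(Y-A)_+\le\epsilon/4$.

The variable $\min\{Y,A\}$ is Lipschitz in $x_N/\gamma$, with a constant depending only on $N,A,a,\eta,B$. By translation invariance,
$$G_k(z_k)=\bar{\mathbb E}[\min\{Y,A\}\mid z_k]$$
has the same bound and the same Lipschitz constant in $x_k/\gamma$. Telescope $G_k(z_k)$ along the true chain and apply Assumption 3 to each term:
$$\big|\mathbb E_z\min\{Y,A\}-\bar{\mathbb E}\min\{Y,A\}\big|\le K_{N,A}\sum_{k<N}\mathbb E_z\min\{1,\omega(\rho_k)\}.$$
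By Assumption 1, each $\rho_k$ tends to zero in probability, uniformly as $\rho\to0$. The right side is thus at most $\epsilon/4$ for small $r$. ∎

*Proof of Lemma 7.* Let $\theta=\delta/4$ and $0<\zeta\le\min\{\theta/2,1\}$. Define $\psi(z)=\|x\|^{-a}k(y)$, where
$$k(y)=\begin{cases}1-\theta\min\{1,y^\eta\}+\zeta y^\eta&\text{under }(+),\\ \zeta+y^\eta&\text{under }(-).\end{cases}$$
Under $(+)$ we have $\delta\le1$. So for fixed $\zeta$, in both regimes $\psi$ is comparable to $\|x\|^{-a}+w$, and $\psi(z_0)\le K\Psi_0$.

We choose constants $y_*,N,\zeta,r$ in this order. We claim that from every state there is a stopping time $1\le T\le N$ with
$$\mathbb E_z\psi(z_T)\le\psi(z)-\kappa w(z)+K\mathbf 1[\rho>r].\tag{11}$$

**Case 1: $\rho\le r$ and $y\le y_*$.** Take $T=1$ and put $X=\|x\|/\|x_1\|$, so that $y_1=ye^JX$. Under $(+)$ we have $k(y_1)\le1-(\theta-\zeta)y_1^\eta+y_1^{2\eta}$. By (5) and (8),
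$$\|x\|^a\,\mathbb E_z\psi(z_1)\le1+Ky-(\theta-\zeta)y^\eta(1+\kappa-Ky)+Ky^{2\eta}.$$
Under $(-)$ the corresponding bound is $\zeta(1+Ky)+y^\eta(1-\kappa+Ky)$. Each bound is at most $k(y)-\kappa y^\eta$ if $y_*$ is small, and $y_*$ can be chosen independently of $\zeta$.

**Case 2: $\rho\le r$ and $y>y_*$.** Take $T=1$ if the first episode is a restart, and $T=N$ otherwise.

A restart multiplies $y$ by a factor bounded away from one from above. Under $(-)$ it therefore lowers $\psi$ by at least $\kappa w$. Under $(+)$ it has probability at most $1-2\theta$, and $k(y_1)\le k(y)/(1-\theta)$. Its contribution to the expectation is then at most $(1-\theta)\psi(z)$.

In this case $\|x\|^{-a}\ge y_*^a\gamma^{-a}$ and $w\ge y_*^{a+\eta}\gamma^{-a}$. So in both regimes
$$\mathbb E_z[\psi(z_1);M_0^c]\le\psi(z)-\kappa_1\gamma^{-a}-\kappa w(z),$$
where $\kappa_1>0$ does not depend on $\zeta$.

For moves, use $\psi\le v+\zeta(\|x\|^{-a}+w)$. Lemma 6 with $\epsilon=\kappa_1/2$, together with (7), gives
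$$\mathbb E_z[\psi(z_N);M_0]\le(\kappa_1/2+\zeta K_N)\gamma^{-a}.$$
Taking $\zeta$ small proves (11).

**Case 3: $\rho>r$.** Take $T=1$. Moves contribute at most $K$, by (7) when $\gamma\le1$, and by (4) and $\eta\le a$ when $\gamma>1$. If $y\ge e^B$, a restart leaves $y_1\ge1$ and lowers $\psi$ by at least $\kappa w$. If $y<e^B$, then $\|x\|\ge re^{-B}$, so both $w(z)$ and the value of $\psi$ after a restart are bounded. This proves (11).

Now divide time into blocks using these stopping times. Blocks longer than one episode occur only in Case 2, where (7) gives
$$\mathbb E_z\sum_{t<T}w(z_t)\le w(z)+K\gamma^{-a}\le Kw(z).$$
The first $n$ blocks contain all times $t<n$. Summing (11) over them proves the first assertion.

For the second, observe $\psi$ at block boundaries, from any given block until the first boundary with $\rho>r$. This is a nonnegative supermartingale, so it is almost surely bounded. On $\{\rho_t\to0\}$ all late boundaries have $\rho\le r$, while $\psi\to\infty$. That event is therefore null. ∎

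*Proof of Theorem 2.* If $\rho\le1$, then $\gamma\rho^{-a-1}\le\gamma^\eta\rho^{-a-\eta}\le w$. So the right side of (6), with $\nu=a$, is always at most $K(w+1)$. Bounding a maximum by the sum of the positive increments,
$$\mathbb E\max_{t\le n}\phi_a(x_t)\le\phi_a(x_0)+K\sum_{t<n}\mathbb E[w(z_t)+1]\le K(n+\Psi_0).$$
Markov's inequality gives $\mathbb P(\min_{t\le2^j}\|x_t\|\le(j^22^j)^{-1/a})=O(j^{-2})$. Apply the Borel–Cantelli lemma and let $a\uparrow d$. The last assertion is in Lemma 7. ∎

*Proof of Theorem 3.* (i) Fix $r_1\le1$ such that (8) holds for $\rho\le r_1$, and let $\tau$ be the exit time from this region. From a state in the region, (8) and Assumption 1 give
$$\mathbb E_z\Big[\sum_{t\le\tau}\gamma_t^\eta+\sum_{t<\tau}(\gamma_t\|V_t\|)^\eta\Big]\le K\gamma^\eta.$$
Since $t\mapsto t^\eta$ is subadditive, $\mathbb P_z(\tau<\infty)\le K(\rho/r_1)^\eta$. On $\{\tau=\infty\}$ the sums are almost surely finite, so $\rho_t$ converges. Its limit is positive by Lemma 7.

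Apply this at the first time that $\rho_t\le r_2$. It gives $\mathbb P(\inf_t\rho_t=0)\le K(r_2/r_1)^\eta$ for every $r_2<r_1$, so this probability is zero. For $r\le r_2$, Lemma 7 and Markov's inequality give
$$F_n(r)\le\mathbb P\big(\inf_t\rho_t\le r_2\big)+Kr^{a+\eta}r_2^{-\eta}.$$
Let $r\to0$ and then $r_2\to0$.

(ii) Put $a_0=\nu+q$. Apply Lemma 7 with $a_0<a<\min\{d,a_0+\frac12\}$ and $\eta\le\alpha$. Let $L(\gamma)=\max\{0,-\log\gamma\}$ and $\chi(z)=\phi_{a_0}(x)L(\gamma)$. Then
$$\chi(z_1)-\chi(z)=\phi_{a_0}(x)\big(L(\gamma_1)-L(\gamma)\big)+\big(\phi_{a_0}(x_1)-\phi_{a_0}(x)\big)L(\gamma_1).$$
By (6), the second term has expectation at most $K$ when $\rho>1$. When $\rho\le1$, its expectation is at most
$$K(L(\gamma)+B)\gamma\rho^{-a_0-1}\le K(\gamma/\rho)^{1-(a-a_0)}\rho^{-a}\le Kw.$$
For small $\rho$, the first term has expectation $-\|x\|^{-a_0}b(z)\le-\kappa\|x\|^{-\nu}+Kw$. For all other states it is at most $B\phi_{a_0}(x)$, and there $\|x\|^{-\nu}\le\phi_{a_0}(x)\le K(w+1)$. So for every state,
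$$\mathbb E_z\chi(z_1)\le\chi(z)-\kappa\|x\|^{-\nu}+K(w(z)+1).$$
Summing gives $\sum_{t<n}\mathbb E\|x_t\|^{-\nu}\le Kn$, and Markov's inequality finishes the proof. ∎

## B Noisy quadratic proofs

*Proof of Theorem 1.* Put $\tilde u=Hx+u$. For every displacement $\xi$,
$$g(x+\xi,u)=H\xi+\tilde u,\qquad f(x+\xi,u)-f(x,u)=\tfrac12\xi^TH\xi+\langle\tilde u,\xi\rangle.\tag{12}$$
Thus an episode depends on $x$ only through $O(m)$ independent variables with law $\mathcal N(Hx,\Sigma)$. By Pinsker's inequality, the laws of $(V,D)$ satisfy
$$\|\mathbb P_{(x,\gamma,s)}-\mathbb P_{(0,\gamma,s)}\|_{\rm TV}\le K\sqrt m\,\|x\|.\tag{13}$$

We apply Theorem 2 in the variables $\hat x=\sqrt m\,x$ and $\hat\gamma=m\gamma$. Assumption 3 follows from (13). A stream with rate $k\gamma$ has rescaled step
$$\hat V=-\frac{k}{\sqrt m}\sum_{i<m}(I-k\gamma H)^{m-1-i}\tilde u_i .$$
For $\hat\gamma\le1$ these matrix powers are bounded. So $\hat V$ is Gaussian, with mean $O(\|\hat x\|)$ and bounded covariance. This gives Assumption 1.

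For each eigenvalue $\lambda$ of $H$,
$$\sum_{i<m}(1-k\gamma\lambda)^{2i}\ge\kappa\min\{m,1/\gamma\}.$$
Indeed, use the terms $i\le1/\gamma$ if $k\gamma\lambda\le1/2$, and the term $i=0$ otherwise. Each rescaled endpoint therefore has covariance at least $\kappa\min\{\hat\gamma^2,\hat\gamma\}I$. Summing the densities over the streams gives Assumption 2. All these constants are uniform in $m$ and in the decision process. The rescaled $\Psi_0$ is also bounded in $m$.

(i) Suppose the rule warms up at $x$. Then $\mathbb P_{(x,\gamma,s)}(J>0)\ge\kappa$ for all small $\gamma$. The Gaussian likelihood ratio has a finite second moment, so by Cauchy–Schwarz the same holds at $0$, with a smaller $\kappa$.

If such points $x$ approach $0$, then (13) gives $\liminf_{\gamma\to0}\inf_sb(0,\gamma,s)\ge0$, and $(+)$ holds. If instead the drift at $0$ has a limit, then $(+)$ holds when the limit is nonnegative and $(-)$ holds when it is negative.

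(ii) For $\hat\gamma\le c_0$, apply (2) at a point with $f(x)=\gamma/c_0$. This point has $\|x\|\le K\sqrt\gamma$. By (13),
$$b(0,\gamma,s)\ge-K\sqrt{\hat\gamma},\qquad\mathbb P_{(0,\gamma,s)}(J>0)\ge\delta-K\sqrt{\hat\gamma}.$$
Enlarging $K$ covers $\hat\gamma>c_0$. So $(+)$ and Assumption 3 hold with $\omega(r)=K\sqrt r$, uniformly in $m$.

In both parts, $f(x)\le\varepsilon$ implies $\|\hat x\|\le K\sqrt{m\varepsilon}$. Theorem 2 and Markov's inequality give (1) and (3). ∎

## C AutoSGD proofs

In this appendix $W$ is one plus the sum of the norms of the noise variables of an episode. All its moments are finite.

### C.1 The decision at small learning rates

**Lemma 8.** *There are smooth positive functions $p_\pm$ with $p_+(0)=p_-(0)$ such that the following holds uniformly for $h=\nabla f(x)$ in a bounded set. Up to an error $O(\gamma^{1/4})$, AutoSGD increases the rate with probability $p_+(h)$, restarts with probability $p_-(h)$, and otherwise keeps the rate. Moreover,*
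$$\kappa\|h\|^2\le p_+(h)-p_-(h)\le K\|h\|^2.\tag{14}$$

*Proof.* Put
$$S_j=\sum_{i<j}(h+u_i),\qquad\bar u_j=\tfrac12(u_j^{(1)}+u_j^{(2)}),\qquad u'_j=\tfrac1{\sqrt2}(u_j^{(1)}-u_j^{(2)}).$$
The three families are independent. By smoothness, a stream with rate $\gamma'$ satisfies $x^j-x=-\gamma'(S_j+O(\gamma W))$. After division by $\gamma'$, the numerator and denominator of its statistic are within $O(\gamma W^2)$ of
$$P=\sum_{j<m}\langle h+\bar u_j,S_j\rangle,\qquad Q=\Big(\sum_{j<m}\langle u_j',S_j\rangle^2\Big)^{1/2}.$$
These limits are the same for all three streams.

Given $S$ and $u'$, the variable $P$ is Gaussian with variance at least $\kappa\|S_1\|^2$. Discard the events $W^2>\gamma^{-1/2}$ and $\|S_1\|<\gamma^{1/4}$, which have probability $O(\gamma^{1/4})$. It follows that $|P\pm z^\star Q|\le K\gamma W^2$ has probability $O(\gamma^{1/4})$. This proves the first claim with
$$p_\pm(h)=\mathbb P(\pm P>z^\star Q).$$

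These functions are positive, and they are smooth because $h$ enters as a Gaussian shift. They are even, since negating $h$ and all the noise preserves $P$ and $Q$. Negating $\bar u$ shows that $p_+(0)=p_-(0)$. The upper bound in (14) follows.

For the lower bound, choose orthonormal coordinates in which $\Sigma=\operatorname{diag}(\sigma_i^2)$ and all $h_i\ge0$. Let $A$ be the array of absolute values $|S_{j,i}|$, and let $\mu=\sum_{j<m}\langle h,S_j\rangle$. Then
$$\mathbb P(P>z^\star Q\mid S)-\mathbb P(P<-z^\star Q\mid S)=G(\mu,A),$$
where $G$ is odd in $\mu$ and has a positive continuous derivative in $\mu$.

Given $A$, the sign sequences of different coordinates are independent. The signs $e_1,\dots,e_{m-1}$ of coordinate $i$ have law proportional to
$$\exp\Big\{\sigma_i^{-2}\Big(\sum_{j=2}^{m-1}A_{j,i}A_{j-1,i}\,e_je_{j-1}+h_iA_{m-1,i}\,e_{m-1}\Big)\Big\}.$$
Read backwards, they form a Markov chain whose flip probabilities are below $1/2$ and do not depend on $h$. Its initial sign has mean $\tanh(h_iA_{m-1,i}/\sigma_i^2)\ge0$.

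Such a chain is monotone. We can therefore couple $S$ with a coordinatewise smaller array $S^\circ$ that has the same absolute values and fair initial signs. The corresponding $\mu^\circ$ is symmetric given $A$, so
$$p_+(h)-p_-(h)=\mathbb E[G(\mu,A)-G(\mu^\circ,A)].$$
The integrand is nonnegative, and
$$\mathbb E[\mu-\mu^\circ\mid A]\ge\sum_ih_iA_{m-1,i}\tanh(h_iA_{m-1,i}/\sigma_i^2).$$
Restrict to the event that all entries of $A$ lie in $[1,2]$. For bounded $h$ it has probability at least $\kappa$. On it, $\partial_\mu G\ge\kappa$ between $\mu^\circ$ and $\mu$, and the last sum is at least $\kappa\|h\|^2$. ∎

### C.2 Lower bounds

*Proof of Theorem 4(i)–(iii).* Smoothness gives $\|V\|\le K(\|x\|+W)$ for $\gamma\le1$, which proves Assumption 1. The last Gaussian step of each stream gives Assumption 2. The expansion in Lemma 8 shows that $(V,D)$ converges in probability as $(x,\gamma)\to(0,0)$, which gives Assumption 3. Also,
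$$b(z)=p_+(h)\log C+p_-(h)\log c_R+O(\gamma^{1/4}).$$
There are three cases.

- If $Cc_R<1$, then $(-)$ holds.
- If $Cc_R>1$, then $(+)$ holds, and Theorem 3(ii) applies with $q=0$.
- If $Cc_R=1$, then $(+)$ holds. By (14) and strong convexity, Theorem 3(ii) applies with $q=2$ when $d\ge3$.

Since $f(x)\ge\kappa\|x\|^2$, Theorems 2 and 3 give all three claims. ∎

### C.3 Convergence in dimensions one and two

*Proof of Theorem 4(iv).* We first bound the time spent away from the optimum by the number of visits to a compact set. We then show that these visits have frequency zero.

**Step 1: a drift function.** Put $\gamma_*=2/C$ and $U(z)=\log(1+\|x\|)+\ell(\gamma)$, where
$$\ell(\gamma)=\begin{cases}\log(\gamma_*/\gamma)+\gamma_*^{1/8}-\gamma^{1/8},&\gamma\le\gamma_*,\\0,&\gamma_*\le\gamma\le2,\\ \log(\gamma/2),&\gamma\ge2.\end{cases}$$
We choose $\gamma_+,R,\gamma_-$ in this order so that, with $\mathcal K=\{\|x\|\le R,\ \gamma_-\le\gamma\le\gamma_+\}$,
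$$\mathbb E_zU(z_1)\le U(z)-\kappa\min\{1,\|x\|^2\}+K\mathbf 1_{\mathcal K}(z).\tag{15}$$
The drift is bounded on $\mathcal K$, so three regions remain.

*The region $\gamma>\gamma_+$.* Let $\xi$ be the largest norm of a displacement $x^j-x$, $j<m$, in the slowest stream. The numerator of that stream's statistic is at most $-\xi^2/2+K\xi(\|x\|+W)$, and the denominator is at most $K\xi W$. A move therefore requires $\xi\le K(\|x\|+W)$.

Since $\xi\ge c\gamma\|x+u_0\|$, for large $\gamma$ a move requires $\|x+u_0\|\le KW/\gamma$. This has probability $O(\gamma^{-1/2})$, uniformly in $x$. A move raises $U$ by at most $K\log\gamma+\log W$, while a restart lowers it by $\log C$. By Cauchy–Schwarz, the drift is at most $-\kappa$ if $\gamma_+$ is large.

*The region $\gamma\le\gamma_+$, $\|x\|>R$.* On $\{W\le\|x\|^{1/2}\}$, a stream with rate $\gamma'$ has numerator
$$\tfrac12\|x\|^2\sum_{j<m}\big(1-(1-\gamma')^{2j}\big)+O(\gamma\|x\|^{3/2})$$
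and denominator $O(\gamma\|x\|^{3/2})$. The sum has the sign of $2-\gamma'$. Its absolute value is at least $\kappa\gamma$, because the grid avoids $2$.

For large $R$ the rule therefore restarts if $c\gamma>2$, which lowers $U$ by $\log C$. Otherwise it selects the largest available $\gamma'<2$. In that case $\ell(\gamma')\le\ell(\gamma)$ and
$$\|x_1\|\le|1-\gamma'|^m\|x\|+KW.$$
If $\gamma\le\gamma_*/C$, then $\ell$ falls by at least $\log C$, and $\log(1+\|x\|)$ rises by $o(1)$ as $R\to\infty$. If not, $\gamma'$ lies in a finite subset of $(0,2)$, and $\log(1+\|x\|)$ falls by at least $\kappa$.

On $\{W>\|x\|^{1/2}\}$ the increment of $U$ is at most $K+\log W$, which contributes $o(1)$. So the drift is at most $-\kappa$ for large $R$.

*The region $\gamma<\gamma_-$, $\|x\|\le R$.* The drift of $\log(1+\|x\|)$ is $O(\gamma)$. Lemma 8 gives $b(z)\ge\kappa\|x\|^2-K\gamma^{1/4}$ and, for small $\gamma$, $\mathbb E_ze^{J/8}\ge1+\kappa$. The drift of $U$ is thus at most
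$$-\kappa\|x\|^2+K\gamma^{1/4}-\kappa\gamma^{1/8}.$$
Taking $\gamma_-$ small proves (15).

Since $U\ge0$, summing (15) reduces the theorem to
$$\sum_{t<n}\mathbb P(z_t\in\mathcal K)=o(n).\tag{16}$$

**Step 2: reaching small rates near the optimum.** Say that the rate $\gamma_0C^{-k}$ has *depth* $k$. Fix a large multiple $k_0$ of $4$ such that all depths in $\mathcal K$ are less than $k_0/4$.

Increases and restarts both have positive probability from every state. Indeed, shifting $\bar u_1$ along the first gradient sends all three numerators to $+\infty$ or to $-\infty$, and leaves the denominators fixed. These probabilities are continuous in $x$ by (12). Also, the decision does not use the last gradient noise of the episode.

Consider one increase followed by restarts down to depth $k_0$. This takes at most some fixed number $n_0$ of episodes. Uniformly over starting states in $\mathcal K$, the law of the resulting position, restricted to this event, has density at least $\kappa$ on the unit ball.

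We next double the depth. Suppose that, at depth $k\ge k_0$, the restricted law of the position has density at least $p$ on the ball of radius $k^{-5}$. Let $E$ be the event that the depth reaches $2k$ before $k/4$, within $k^3$ episodes, and that all shifted noises $\tilde u$ until then have norm at most $k$. By (12), both $E$ and the total displacement $\xi$ are functions of the shifted noises alone.

Under the blind law $\bar{\mathbb P}$ these noises are centred. By Lemma 8, the depth can be coupled with a lazy symmetric random walk, with error $O(k^3C^{-k/16})$. Hence, as $k\to\infty$,
$$\bar{\mathbb P}(E)\to\frac{k-k/4}{2k-k/4}=\frac37 .$$
On $E$, all displacements are $O(k^4C^{-k/4})$. For a starting point with $\|x\|\le k^{-5}$, the log likelihood ratio of the true and blind laws on $E$ is therefore $O(k^3\cdot k^{-5}\cdot k)=o(1)$. For every Borel subset $A$ of the ball of radius $(2k)^{-5}$, and $k_0$ large,
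$$\int_{\|x\|\le k^{-5}}\mathbb P_x(E,\ x+\xi\in A)\,dx\ge(1-o(1))\,\bar{\mathbb P}(E)\operatorname{vol}(A)\ge\tfrac13\operatorname{vol}(A).$$
By induction, the chain reaches depth $k=2^ik_0$ with density at least $\kappa3^{-i}$ on the ball of radius $k^{-5}$. It does not visit $\mathcal K$ after reaching depth $k_0$.

**Step 3: the length of a pause.** Start at depth $k$ and position $x$, with $r=\|x\|\in[C^{-k/100},k^{-5}]$.

Consider first the homogeneous walk whose depth falls with probability $p_+(x)$ and rises with probability $p_-(x)$. By (14), $\lambda=p_+(x)/p_-(x)$ lies in $(1,1+Kr^2]$. Put $G=\lceil r^{-2}\rceil$. By the gambler's ruin formula, the walk gains $G$ levels before losing $k/2$ with probability
$$\frac{\lambda^{k/2}-1}{\lambda^{G+k/2}-1}\ge\frac{k/2}{(G+k/2)\lambda^{G+k/2}}\ge\kappa kr^2 .$$
Let $T=\lfloor\kappa r^{-4}\rfloor$ with $\kappa$ small. By Kolmogorov's inequality, with probability at least $1/2$ the walk then needs more than $T$ steps to lose these $G$ levels. So it stays deeper than $k/2$ for its first $T$ steps with probability at least $\kappa kr^2$.

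Couple the true depth with this walk until time $T$ or depth $k/2$. The true position moves by more than $C^{-k/8}$ with probability $O(TC^{-3k/8})$. Until it does, Lemma 8 bounds the coupling error by $O(C^{-k/8})$ per episode. The total error is $O(TC^{-k/8})=o(r^2)$. For large $k$, the true chain therefore satisfies the same survival bound.

**Step 4: counting visits.** For $z_t\in\mathcal K$, consider the time at which the initial manoeuvre of Step 2 would end. Let $Y_t$ count the consecutive times outside $\mathcal K$ starting from it, capped at a sufficiently large finite number $T_i$. With $k=2^ik_0$ large, Steps 2 and 3 give
$$\mathbb E[Y_t\mid z_t]\ge\kappa3^{-i}\int_{C^{-k/100}}^{k^{-5}}kr^2\cdot r^{-4}\cdot r^{d-1}\,dr\ge\kappa3^{-i}k^2\ge\kappa(4/3)^i .$$
The second inequality uses $d\le2$, and $\kappa$ does not depend on $i$.

A time outside $\mathcal K$ is counted by $Y_t$ only if the last visit to $\mathcal K$ before it lies in $[t,t+n_0)$. It is thus counted at most $n_0$ times, and
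$$\kappa(4/3)^i\sum_{t<n}\mathbb P(z_t\in\mathcal K)\le n_0(n+n_0+T_i).$$
Divide by $n$, let $n\to\infty$, and then let $i\to\infty$. This proves (16). ∎
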